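# What Monte Carlo Newton–Raphson Selects in Semiparametric Mixed-effects Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Double-penalized additive mixed models can be fitted by a Monte Carlo Newton–Raphson algorithm that uses the same number $N$ of draws at every iteration. We show that, when the spline dimension grows, simulation changes the problem being solved. The selected model is governed by an explicit convex criterion, which is the local SCAD criterion minus a log-determinant proportional to $1/N$. For correctly specified normal and logistic spline models, this gives a sharp threshold for selection consistency. It also gives a range of tuning parameters in which the estimator selects correctly and its algorithm does not. A two-chain modification removes the discrepancy, even for $N=1$. We assume a canonical link, working independence, a fixed random-effects distribution, nearly independent draws and smoothed penalty weights. We also require local convexity, a nearby starting value, a gap between strong and weak signals, and a slowly diverging number of components.

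## 1. Introduction

Repeated measurements with non-normal responses and nonlinear covariate effects are commonly described by the generalized additive mixed-effects model of Lin and Zhang (1999). Taavoni and Arashi (2022) select its linear and spline components together, using a SCAD penalty and a group SCAD penalty. Their computation combines the Monte Carlo Newton–Raphson (MCNR) algorithm of McCulloch (1997) with the local quadratic approximation (LQA) of Fan and Li (2001). Each iteration uses $N$ draws of the random effects and takes a full step. Their theory, however, concerns equations with exact expectations. We ask what the algorithm itself selects.

The group penalty makes this question delicate. The LQA weight of a spline depends on the norm of its coefficients, and simulation noise does not average out of a norm. With $h$ coefficients, the noise contributes a term of order $h/(nN)$ to the squared norm. For fixed $N$, this is the order of $\lambda^2$ under rate-optimal group tuning (Lounici et al., 2011).

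Simulation error in likelihood algorithms has been studied by many authors. In fixed dimension and without a penalty, Nielsen (2000) approximated stochastic EM by an autoregression centered at the maximum likelihood estimator. Liang et al. (2018) proved consistency of a regularized stochastic EM algorithm in high dimension. For penalized mixed models, Atchadé et al. (2017) and Fort et al. (2019) obtained convergence to the exact estimator by decreasing the step or increasing $N$. Persistent noise is known to obstruct support identification in proximal methods, and variance reduction restores it (Poon et al., 2018; Dai et al., 2023). To our knowledge, none of this work identifies the model selected when the noise persists and is as large as the penalty.

We identify that model under the conditions of Section 3.2, which allow correlated components and non-normal responses. The main tool is a free energy that decreases along the joint recursion for the mean and covariance of the iterates. We then derive the selection threshold and correct the algorithm.

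### 1.1 Plan of the paper

Section 2 gives the model and its information matrices. Section 3 presents the criterion, the algorithms and the theorems. Section 4 works out two examples, and Section 5 discusses limitations. The proofs are in the Supplement that follows.

## 2. The Mixed-effects Model and its Quadratic Approximation

Subject $i=1,\dots,n$ has responses $y_i=(y_{i1},\dots,y_{in_i})^\top$ and a random effect $u_i\sim P_u$. Given $u_i$, the responses are independent with densities proportional to $\exp\{y_{ij}\eta_{ij}-b(\eta_{ij})\}$ with respect to a base measure. After spline expansion of the additive functions,
$$\eta_i=X_i\beta+\sum_{k=1}^{r_n}B_{ik}\alpha_k+Z_iu_i=D_i\theta+Z_iu_i. \tag{1}$$
The vector $\theta\in\mathbb R^d$ consists of $r$ blocks $\theta_k$, each a linear coefficient or a spline vector. We choose the bases so that the penalized norms are Euclidean, and omit any spline direction already present in the linear part. The law $P_u$ is held fixed during the iteration.

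Let $\mu_i=b'(\eta_i)$ and $A_i=\operatorname{diag}\{b''(\eta_i)\}$. Let $\mathcal L(\theta)$ be the marginal log-likelihood divided by $n$. Its gradient is
$$S(\theta)=n^{-1}\sum_iD_i^\top\{y_i-\mathrm E_\theta(\mu_i\mid y_i)\}.$$
At a reference value $\theta^\circ$, such as the true value, define
$$H=\frac1n\sum_iD_i^\top \mathrm E(A_i\mid y_i)D_i,\qquad M=\frac1n\sum_iD_i^\top\operatorname{Var}(\mu_i\mid y_i)D_i,$$
$$J=H-M,\qquad K=H+M.$$
Here $H$, $M$ and $J=-\nabla S(\theta^\circ)$ are the complete, missing and observed information matrices (Louis, 1982).

We measure coefficients in units of the tuning parameter $\lambda$, and write
$$x=\theta/\lambda,\qquad g=S(\theta^\circ)/\lambda,\qquad z=g+Jx^\circ,\qquad \tau=(Nn\lambda^2)^{-1}.$$
Up to a constant, the quadratic approximation of $-\mathcal L/\lambda^2$ is $x^\top Jx/2-z^\top x$. An estimate of $g$ from $N$ independent draws has simulation covariance $\tau M$.

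## 3. Implicit Regularization in the Semiparametric Model

Fix $a>2$, put $\gamma=1/(a-1)$, and give block $k$ the tuning parameter $\lambda_k=\omega_k\lambda$. The rescaled SCAD penalty $p_k$ has $p_k(0)=0$ and derivative $q_k(s)=\min\{\omega_k,\gamma(a\omega_k-s)_+\}$. The intended estimator maximizes
$$\mathcal L(\theta)-\lambda^2\sum_kp_k(\|\theta_k\|/\lambda). \tag{2}$$

The LQA replaces the penalty by ridge weights $e_k$. We parametrize them by $v_k=1/(e_k+\gamma)\in[0,1/\gamma]$. Thus $v_k=0$ removes block $k$, and $v_k=1/\gamma$ leaves it unpenalized. Let $E$ and $V$ be block diagonal with blocks $e_kI$ and $v_kI$. Assume $J\succ\gamma I$, and for $P\in\{J,H,K\}$ put
$$P_\gamma=P-\gamma I,\qquad G_P(v)=V(I+P_\gamma V)^{-1}.$$
If all $v_k$ are positive, written $v>0$, then $G_P(v)=(P+E)^{-1}$. Define also
$$\nu_k(s)=\frac{s}{q_k(s)+\gamma s},\qquad 
\psi_k(v)=\frac{\omega_k^2}{2}\times\begin{cases}v/(1-\gamma v),&v\le1/(1+\gamma),\\ (1+\gamma)^2v-\gamma,&v>1/(1+\gamma).\end{cases}$$

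The criterion that governs the algorithm is
$$\boxed{F(v)=-\frac12z^\top G_J(v)z+\sum_k\psi_k(v_k)-\frac\tau4\log\frac{\det(I+K_\gamma V)}{\det(I+J_\gamma V)}.}\tag{3}$$
The first two terms are the half-quadratic form (Geman and Reynolds, 1992) of the local SCAD problem. The last term is due to simulation. It is nonincreasing in each $v_k$, so it rewards larger models. With each $v$ we associate
$$m(v)=G_J(v)z,\qquad\Omega(v)=\frac\tau2\{G_J(v)-G_K(v)\}. \tag{4}$$

### 3.1 Computational algorithm

**One-chain MCNR.** Start from $\theta_0$ and repeat the following steps.

1. For each subject, draw $N$ values of $u_i$ from its conditional law given $y_i$ at $\theta_t$.
2. Average $n^{-1}\sum_iD_i^\top(y_i-\mu_i)$ and $n^{-1}\sum_iD_i^\top A_iD_i$ over the draws, obtaining $\widehat S_t$ and $\widehat H_t$.
3. With $s_{tk}=\|x_{tk}\|$ and $e_{tk}=q_k(s_{tk})/(\epsilon+s_{tk})$, set
$$\theta_{t+1}=\theta_t+(\widehat H_t+E_t)^{-1}(\widehat S_t-E_t\theta_t). \tag{5}$$

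This is the coefficient update in Algorithm 1 of Taavoni and Arashi (2022) under working independence, with one change. They use the perturbation $\epsilon$ of Hunter and Li (2005) for the linear coefficients and delete small spline blocks. We use the perturbation for all blocks, so no deletion is permanent. The selected set is $\widehat{\mathcal A}_t=\{k:s_{tk}>\epsilon^{1/2}\}$.

**Two-chain MCNR.** Run two copies $\theta_t,\theta_t'$ of (5) from the same start, with independent draws. Give them common weights, computed from
$$s_{tk}=\{(x_{tk}^\top x_{tk}')_+\}^{1/2}.$$
Replacing a square by a product of two copies is the familiar double-sampling device (Baird, 1995). Here the copies interact through their weights.

For a mean $m$ and covariance $\Omega$, put $s_k(m,\Omega)=(\|m_k\|^2+\operatorname{tr}\Omega_{kk})^{1/2}$. The deterministic counterpart of the one-chain algorithm takes $v_k=\nu_k(s_k(m,\Omega))$ and $G=G_H(v)$, and sets
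$$m^+=G(z+Mm),\qquad \Omega^+=G(M\Omega M+\tau M)G. \tag{6}$$
Its free energy is
$$\Phi(m,\Omega)=\tfrac12m^\top Jm-z^\top m+\tfrac12\operatorname{tr}(J\Omega)+\sum_kp_k(s_k(m,\Omega))-\mathcal I(\Omega),$$
where
$$\mathcal I(\Omega)=\frac\tau2\int_0^1\log\det\Big(I+\frac{M^{1/2}\Omega M^{1/2}}{\tau w}\Big)\varpi(dw),\qquad \varpi(dw)=\frac1\pi\sqrt{\frac{1-w}{w}}\,dw.$$
We set $\mathcal I=0$ when $\tau=0$. The free-energy view of EM is due to Neal and Hinton (1998). Here the role of entropy is played by an average of log-determinants against a Marchenko–Pastur weight.

### 3.2 Convergence and oracle properties

The first two results hold for any sample size and any $\tau\ge0$.

**Theorem 1.** *Suppose $J\succ\gamma I$. Then $F$ is convex on $[0,1/\gamma]^r$ and has a unique minimizer $v^*$. With $m^*=m(v^*)$, $\Omega^*=\Omega(v^*)$ and $s_k^*=s_k(m^*,\Omega^*)$, we have $v_k^*=\nu_k(s_k^*)$. If $\tau=0$, then $m^*$ minimizes $x^\top Jx/2-z^\top x+\sum_kp_k(\|x_k\|)$.*

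**Theorem 2.** *Suppose $J\succ\gamma I$. Then $\min\Phi=\Phi(m^*,\Omega^*)=F(v^*)$. With $v_k^+=\nu_k(s_k(m^+,\Omega^+))$, recursion (6) satisfies*
$$\Phi(m^+,\Omega^+)\le\Phi(m,\Omega)-\frac\gamma2\sum_k\omega_k^2(v_k^+-v_k)^2.$$

For the random algorithms, fix $0<c_1\le1/4$ and $0<c_2\le c_1/300$, and put $R=\lceil n^{c_2}\rceil$. The symbols $c,C$ denote positive constants that may change from line to line. The Monte Carlo size $N\ge1$ is arbitrary.

- **(A.1)** We have $n_i\le C$ and $c\le\omega_k\le C$. Either (a) responses and random effects are normal, or (b) $b',b'',b'''$ are uniformly bounded within distance one of the coordinates of $D_i\theta^\circ+Z_iu$, for $u$ in the support of $P_u$.
- **(A.2)** We have $\|n^{-1}\sum_iD_i^\top D_i\|\le C$, $\max_i\|D_i\|^2\le Cd$, and $J\succeq\kappa I$ for a constant $\kappa>\gamma$.
- **(A.3)** We have $n^{c_1}\le n\lambda^2\le n^{1/2-c_1}$, $r\le R^2$, $d\le CR^2n\lambda^2$, and $e^{-R}\le\epsilon\le1/n$.
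- **(A.4)** We have $\|g\|+\|x_0-x^\circ\|\le CR$. Call block $k$ *strong* if $\|x_k^\circ\|\ge R^2$. The projection $\Pi$ onto the other blocks satisfies $\|\Pi x^\circ\|\le CR$.
- **(A.5)** Given the past, the draws are independent across subjects and chains. Whenever $\max_i\|D_i(\theta_t-\theta^\circ)\|\le1$, a subject's $N$ draws are independent with the required conditional law. In case (b), their joint law may differ from this by $1/n$ in total variation.

Case (b) includes logistic models with any $P_u$, and Poisson models with bounded linear predictors. The bound $\kappa>\gamma$ is the usual local convexity condition for SCAD. Condition (A.3) covers the standard choices $h\asymp n^{1/5}$ and $\lambda^2\asymp h/n$, with $c_1=1/6$. Components whose norms stay away from zero are then strong.

The next two theorems are conditional on the data and do not require the model to be correct. Let $\mathcal T$ be the set of integers in $[R^{68},e^R]$.

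**Theorem 3.** *Assume (A.1)–(A.5) and fix $\delta>0$. For large $n$, with probability at least $1-e^{-R}$, the one-chain algorithm satisfies the following for all $t\in\mathcal T$.*

*(i) $\max_k|s_{tk}-s_k^*|\le CR^{-2}$.*

*(ii) If $\partial_kF(v^*)\ge\delta$, then $s_{tk}\le C_\delta\epsilon$. Hence, if every block has $v_k^*\ge\delta$ or $\partial_kF(v^*)\ge\delta$, then $\widehat{\mathcal A}_t=\{k:v_k^*>0\}$.*

*(iii) $\|x_t-\widetilde x_t\|\le C/R$, where $\widetilde x_0=x_0$ and*
$$\widetilde x_{t+1}=G_H(v^*)(z+M\widetilde x_t+\xi_{t+1}).$$
*The $\xi_t$ are i.i.d., centered, with covariance $\tau M$, on a possibly enlarged probability space.*

*Moreover, the average of $x_t$ over any given stretch of at least $R^4$ consecutive times in $\mathcal T$ is $m^*+O_p(1/R)$.*

The autoregression in (iii) has limiting mean $m^*$ and covariance $\Omega^*$. Unlike in the unpenalized case, its center depends on $N$.

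**Theorem 4.** *Assume (A.1)–(A.5). For each chain of the two-chain algorithm, the conclusions of Theorem 3 hold with $F,v^*,m^*,s^*$ replaced by their values $F^0,v^0,m^0,s^0$ at $\tau=0$. The $\xi_t$ retain covariance $\tau M$.*

*For a large constant $C_0$ and large $n$, criterion (2) has a unique maximizer $\widehat\theta$ in the ball $\|\theta-\theta^\circ\|\le C_0R\lambda$, and $\|\widehat\theta/\lambda-m^0\|\le CR^{-2}$. Thus the averaged two-chain iterates equal $\widehat\theta+O_p(\lambda/R)$.*

Now let the responses be random, with the design fixed. Let $\mathcal A$ be the set of strong blocks, and put $\bar J=\mathrm EJ$ and $\bar K=\mathrm EK$. Write $P_{k\cdot\mathcal A}=P_{kk}-P_{k\mathcal A}P_{\mathcal A\mathcal A}^{-1}P_{\mathcal Ak}$, and define
$$\Theta_N=\max_{k\notin\mathcal A}\frac1{n\lambda_k^2}\Big\{\operatorname{tr}\bar J_{k\cdot\mathcal A}+\frac1{2N}\operatorname{tr}(\bar K_{k\cdot\mathcal A}-\bar J_{k\cdot\mathcal A})\Big\}.$$
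Let $\Theta_\infty$ be the same quantity without the second term.

**Theorem 5.** *Suppose (1) holds with parameter $\theta^\circ$, and is either normal with normal random effects or Bernoulli with logit link. Suppose $\mathcal A^c$ is nonempty and $\theta_k^\circ=0$ for $k\notin\mathcal A$. Assume (A.1)–(A.5), with $\bar J$ in place of $J$ and without the bound on $g$. Each conclusion below holds with probability tending to one.*

*(i) If $\limsup_n\Theta_N<1$, the one-chain algorithm has $\widehat{\mathcal A}_t=\mathcal A$ for all $t\in\mathcal T$.*

*(ii) If $\liminf_n\Theta_N>1$, it has $\widehat{\mathcal A}_t\supsetneq\mathcal A$ for all $t\in\mathcal T$.*

*(iii) With $\Theta_\infty$ in place of $\Theta_N$, both statements hold for the two-chain algorithm and for the block support of $\widehat\theta$.*

Let $h$ be the largest block size. Under these conditions, one draw suffices for selection when $n\lambda^2/h\to\infty$, as assumed in the selection theorem of Taavoni and Arashi (2022). At the rate-optimal scale $n\lambda^2\asymp h$, the Monte Carlo size enters the threshold.

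## 4. Worked Examples

Both examples use a random intercept, $n_i=n_0$, $\omega_k=1$ and baseline covariates. Thus $D_i=\mathbf 1d_i^\top$, and we put $Q=n^{-1}\sum_id_id_i^\top$.

### 4.1 Example 1: Continuous response

Take unit error variance and $u_i\sim\mathcal N(0,\sigma^2)$. Then $J=n_0Q/(1+n_0\sigma^2)$ and $K=(1+2n_0\sigma^2)J$, so
$$\Theta_N=\Big(1+\frac{n_0\sigma^2}{N}\Big)\Theta_\infty.$$
For $n_0=5$ and $\sigma^2=1/2$, the factor is $3.5$ when $N=1$ and $1.25$ when $N=10$.

Take also $Q=I$, $a=3.7$, $N=1$ and $\Theta_\infty=1/2$, with all null blocks of equal dimension. Criterion (3) then separates over blocks. Up to $o_p(1)$, the optimality condition for the size $s$ of a null block is
$$\frac1{(1+10s/7)^2}+\frac{2.5}{(1+10s/7)(1+60s/7)}=2,$$
which gives $s\approx0.094$. With probability tending to one, the estimator and the two-chain algorithm remove every null block. The one-chain algorithm retains every one, with norm about $0.094\lambda$. Averaging its iterates still leaves a norm of about $0.058\lambda$.

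### 4.2 Example 2: Binary response

Take the logit link, $n_0=2$, $\theta^\circ=0$, $Q=I$ and $a=6$. Let $u_i=\pm\log3$ with equal probabilities. Enumerating the responses gives $H=0.375I$, $\mathrm EM=0.15I$ and $\bar J=0.225I$. Hence $\Theta_N=\{1+2/(3N)\}\Theta_\infty$.

The Metropolis sampler of Taavoni and Arashi (2022) proposes from $P_u$. Since a binary likelihood is at most one, its kernel dominates the conditional law of $u_i$ multiplied by the marginal probability of $y_i$ (compare Mengersen and Tweedie, 1996). For a random intercept with fixed $P_u$ and bounded $D_i\theta$, this probability is bounded below. Keeping every $\lceil C\log(nN)\rceil$th sweep therefore ensures (A.5).

## 5. Concluding Remarks

Under our conditions, the Monte Carlo size acts as a second tuning parameter, and (3) describes its effect. Computing the penalty weights from two chains removes this effect without increasing $N$ or damping the steps.

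The exponents in (A.3) and $\mathcal T$ are crude and are not practical prescriptions. The proof uses the fact that the same matrix $M$ governs both the feedback and the noise in (6). An unthinned Metropolis chain or a non-identity working correlation can break this relation, and our theorems do not cover them. Nor do they cover updating of $P_u$, permanent deletion of blocks, or $d>n$.

## Supplement: Proofs

### S1. Notation and proof of Theorem 1

Let $\mathcal H$ be the Hilbert space of sequences $X=(m;L_0,L_1,\dots)$, with $m\in\mathbb R^d$ and $L_j\in\mathbb R^{d\times d}$, normed by
$$|X|^2=\|m\|^2+\tau\sum_j\operatorname{tr}(L_jML_j^\top).$$
Elements at distance zero are identified. The element $X$ represents the random vector $X[t]=m+\sum_jL_j\xi_{t-j}$, with mean $m$ and covariance $\Omega=\tau\sum_jL_jML_j^\top$.

Matrices act on the left, and vectors are elements with all $L_j=0$. The $k$th block of rows $X_k$ has norm $s_k(m,\Omega)$. We write $\Phi(X)=\Phi(m,\Omega)$ and $\nu(X)=(\nu_k(|X_k|))_k$.

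Put $\Xi=(0;I,0,\dots)$ and $UX=(m;0,L_0,L_1,\dots)$. With $G_v=G_H(v)$, define
$$T_vX=G_v(z+\Xi+MUX),\qquad Y(X)=z+\Xi+MUX-HX.$$
The moments of $T_vX$ are given by (6) with $G=G_v$.

Let $J\succeq\kappa I$ with $\kappa>\gamma$, and put $\rho=1-\kappa/\|H\|$. The map $U$ is an isometry commuting with matrices. Also $0\preceq G_v\preceq H^{-1}$ and $M\preceq\rho H$. Hence
$$|H^{1/2}G_vMUW|\le\rho|H^{1/2}W|,\qquad\langle(H-MU)W,W\rangle\ge\kappa|W|^2. \tag{7}$$
Thus $T_v$ has a unique fixed point $X^v$, continuous in $v$. Its mean is $\sum_{j\ge0}(G_vM)^jG_vz$, and its covariance is $\tau\sum_{j\ge0}(G_vM)^{2j+1}G_v$. The Neumann series for $G_J$ and $G_K$ show that these equal (4). Writing $Y^v=Y(X^v)$, we also have
$$X^v=V(Y^v+\gamma X^v). \tag{8}$$

Call $(X,Y)$ *matched* if $Y_k=q_k(|X_k|)X_k/|X_k|$ whenever $X_k\ne0$, and $|Y_k|\le\omega_k$ whenever $X_k=0$.

**Lemma 1.** *If $(X,Y(X))$ and $(X',Y')$ are matched, then $(\kappa-\gamma)|X'-X|\le|Y'-Y(X')|$.*

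*Proof.* Matching says that $Y+\gamma X$ is a subgradient of the convex function $\sum_k\{p_k(|X_k|)+\gamma|X_k|^2/2\}$. With $W=X'-X$, monotonicity and (7) give
$$-\gamma|W|^2\le\langle Y'-Y(X),W\rangle\le|Y'-Y(X')|\,|W|-\kappa|W|^2.\qquad\square$$

*Proof of Theorem 1.* Put $\widetilde P=(P_\gamma^{-1}+V)^{-1}$. Since $G_J=J_\gamma^{-1}-J_\gamma^{-1}\widetilde JJ_\gamma^{-1}$, the first term of (3) is convex. So is each $\psi_k$.

We have $\widetilde K\succeq\widetilde J$. The second derivative of the last term of (3), in a symmetric direction $\dot V$, is therefore
$$\frac\tau4\operatorname{tr}\{(\widetilde K-\widetilde J)\dot V(\widetilde K+\widetilde J)\dot V\}\ge0.$$
This convexity of a determinant ratio is known in information theory (Diggavi and Cover, 2001).

For $v>0$, the derivative of $F-\sum_k\psi_k$ with respect to $e_k$ is $|X_k^v|^2/2$, by (4). Using (8) and continuity, we obtain throughout the box
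$$\partial_kF(v)=\psi_k'(v_k)-\tfrac12|Y_k^v+\gamma X_k^v|^2. \tag{9}$$
By (8) and (9), the optimality conditions are:

- $|Y_k^v|\le\omega_k$ if $v_k=0$;
- $|X_k^v|=v_k\{2\psi_k'(v_k)\}^{1/2}$ if $0<v_k<1/\gamma$;
- $|X_k^v|\ge a\omega_k$ if $v_k=1/\gamma$.

They imply that $v=\nu(X^v)$ and that $(X^v,Y^v)$ is matched. Lemma 1 gives uniqueness. For $\tau=0$, matching is the optimality condition of the stated convex SCAD problem. $\square$

Write $X^*=X^{v^*}$ and $Y^*=Y(X^*)$.

### S2. Proof of Theorem 2

Fix $v>0$. Define $\Phi_v$ by replacing each $p_k(s_k)$ in $\Phi$ with $e_ks_k^2/2+\psi_k(v_k)$.

*Step 1: the weights.* For $s>0$, direct calculation shows that $(1/v_k-\gamma)s^2/2+\psi_k(v_k)$ has minimum $p_k(s)$, attained at $\nu=\nu_k(s)$. Since $\psi_k$ is convex, the excess over this minimum is at least the Bregman divergence of $s^2/(2v_k)$. That divergence is
$$\frac{s^2(v_k-\nu)^2}{2v_k\nu^2}\ge\frac{\gamma\omega_k^2}{2}(v_k-\nu)^2,$$
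because $s/\nu\ge\omega_k$. Including $s=0$ by continuity, we get
$$\Phi_v\ge\Phi+\frac\gamma2\sum_k\omega_k^2\{v_k-\nu_k(s_k)\}^2, \tag{10}$$
with equality when $v_k=\nu_k(s_k)$ for every $k$.

*Step 2: the moments.* We claim that
$$\Phi_v(T_vX)\le\Phi_v(X),\qquad\min\Phi_v=\Phi_v(X^v)=F(v). \tag{11}$$
The argument applies to arbitrary $m$ and $\Omega\succeq0$. By continuity, keeping $J$ fixed, we may assume $M\succ0$ and $\tau>0$.

The terms involving $m$ equal
$$\tfrac12\|G_J^{-1/2}\{m-m(v)\}\|^2-\tfrac12z^\top G_Jz.$$
The update multiplies $G_J^{-1/2}\{m-m(v)\}$ by $I-G_J^{-1/2}G_vG_J^{-1/2}$, whose eigenvalues lie in $[0,1]$. These terms therefore do not increase.

For the covariance, put
$$B=M^{1/2}G_vM^{1/2},\qquad\Gamma=M^{1/2}\Omega M^{1/2}/\tau.$$
Then $0\prec B\prec I$. The update is $\Gamma^+=B(\Gamma+I)B$, with fixed point $\Gamma_*=B^2(I-B^2)^{-1}$. The terms involving $\Omega$ equal $\tau/2$ times
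$$f(\Gamma)=\operatorname{tr}\{(B^{-1}-I)\Gamma\}-\int\log\det(I+\Gamma/w)\,\varpi(dw).$$
The elementary integral
$$\int\frac{\varpi(dw)}{s+w}=\sqrt{1+1/s}-1\qquad(s>0)\tag{12}$$
gives $B^{-1}-I=\int(\Gamma_*+wI)^{-1}\varpi(dw)$. With $\varphi(s)=s-1-\log s\ge0$, it follows that
$$f(\Gamma)-f(\Gamma_*)=\int\operatorname{tr}\varphi(Z_w)\,\varpi(dw),$$
where
$$Z_w=(\Gamma_*+wI)^{-1/2}(\Gamma+wI)(\Gamma_*+wI)^{-1/2}.$$
In particular, $\Gamma_*$ minimizes $f$.

Since $B$ commutes with $\Gamma_*$, the update sends $Z_w$ to $Z_w^+=BZ_wB+I-B^2$. We use the standard argument for Jensen's trace inequality. If $o$ is a unit eigenvector of $Z_w^+$, its eigenvalue is
$$(Bo)^\top Z_w(Bo)+1-\|Bo\|^2.$$
This is a convex combination of $1$ and the eigenvalues of $Z_w$. Apply the convexity of $\varphi$, use $\varphi(1)=0$, and sum over an eigenbasis. The result is
$$\operatorname{tr}\varphi(Z_w^+)\le\operatorname{tr}\{B^2\varphi(Z_w)\}\le\operatorname{tr}\varphi(Z_w).$$
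Hence $f(\Gamma^+)\le f(\Gamma)$.

Finally, $f(\Gamma_*)$ is a sum of scalar minima, one for each eigenvalue $\beta$ of $B$. Each tends to zero as $\beta\downarrow0$ and has derivative $-1/(1-\beta^2)$, by the envelope theorem. Thus
$$f(\Gamma_*)=-\frac12\log\frac{\det(I+B)}{\det(I-B)}=-\frac12\log\frac{\det(K+E)}{\det(J+E)}.$$
This proves (11).

*Step 3: conclusion.* If all $s_k>0$, take $v_k=\nu_k(s_k)$. Then (10) and (11) give the descent inequality and the bound $\Phi\ge F(v^*)$. Both extend by continuity. They also give $\Phi(X^v)\le F(v)$ for every $v>0$. Letting $v\to v^*$ completes the proof. $\square$

### S3. Convergence with approximate weights

Assume (A.1)–(A.4), so that $\|H\|\le C$ and $\tau d\le CR^2$. This section also applies with $\tau$ replaced by zero. Call $v$ *admissible* if $v_k=1/\gamma$ on every strong block.

Let $\bar x=(I-\Pi)x^\circ$. For admissible $v$ we have $G_vH\bar x=\bar x$, and hence
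$$T_vX-\bar x=G_v\{g+J\Pi x^\circ+\Xi+MU(X-\bar x)\}.$$
By (7), every admissible trajectory $X_{t+1}=T_{v_t}X_t$ from $X_0=x_0$ stays within $CR$ of $x^\circ$. So does $X^v$ for every admissible $v$.

The identities
$$G_v-G_{v'}=(I+VH_\gamma)^{-1}(V-V')(I+H_\gamma V')^{-1},\qquad(I+VH_\gamma)^{-1}=I-G_vH_\gamma$$
give $\|G_v-G_{v'}\|\le C\|v-v'\|_\infty$. Two admissible trajectories in this ball therefore satisfy
$$|X_t-X_t'|\le C\rho^j|X_{t-j}-X'_{t-j}|+CR\max_{t-j\le i<t}\|v_i-v_i'\|_\infty. \tag{13}$$
The same bounds hold for the realizations $X_t[t]$ when all $\|\xi_t\|\le CR$.

By (7), $\kappa|X^*-x^\circ|\le|g+\Xi-Y^*|\le CR$. For large $n$, $\nu(X)$ is admissible whenever $|X-x^\circ|\le CR$. In particular, $v^*$ is admissible.

On this ball, $\Phi$ is $CR$-Lipschitz. For the quadratic and penalty terms this follows from $\|g\|\le CR$ and $r\le R^2$. The term $\mathcal I$ is a sum of a scalar function over the $d$ singular values of
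$$\sqrt\tau M^{1/2}(L_0M^{1/2},L_1M^{1/2},\dots).$$
By (12), this function has derivative $\sqrt{s^2+\tau}-s\in[0,\sqrt\tau]$. The vector of singular values is 1-Lipschitz in the Frobenius norm, so $\mathcal I$ is $C\sqrt{\tau d}$-Lipschitz.

**Lemma 2.** *Let $\Delta=R^{-66}$. Suppose numbers $s_{tk}\ge0$ give admissible weights through $e_{tk}=q_k(s_{tk})/(\epsilon+s_{tk})$. Let $X_t$ be the resulting trajectory from $x_0$. Suppose that, up to time $e^R$,*
$$\big|s_{tk}-|X_{tk}|\big|\le\Delta,\qquad e_{t-1,k}\big|s_{tk}-|X_{tk}|\big|\le\Delta, \tag{14}$$
*the second bound being required for $t\ge1$. Then $|X_t-X^*|\le CR^{-2}$ for $2R^{67}\le t\le e^R$.*

*Proof. Step 1: approximate descent.* Each $\nu_k$ is Lipschitz, and $|v_{tk}-\nu_k(s_{tk})|\le\epsilon/\omega_k$. Hence $\|v_t-\nu(X_t)\|_\infty\le C\Delta$, and $X_{t+1}$ is within $CR\Delta$ of $T_{\nu(X_t)}X_t$. With $\Phi_t=\Phi(X_t)-\Phi(X^*)$, Theorem 2 gives
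$$0\le\Phi_t\le CR^2,\qquad\Phi_{t+1}\le\Phi_t-c\|v_{t+1}-v_t\|_\infty^2+CR^2\Delta. \tag{15}$$

*Step 2: slow descent occurs only near $X^*$.* For integers $R^4\le\ell\le R^{16}$ and $t\ge2\ell$, we show that
$$\Phi_{t-2\ell}-\Phi_t\le\ell^{-3}\quad\Longrightarrow\quad|X_t-X^*|\le CR^2/\ell. \tag{16}$$
Since $\ell R^2\Delta\le\ell^{-3}$, summing (15) and using Cauchy–Schwarz gives $\|v_j-v_t\|_\infty\le C/\ell$ for $t-2\ell\le j\le t$.

Put $X=X^{v_t}$ and $Y=Y(X)=E_tX$. By (13), $|X_j-X|\le CR/\ell$ for $t-\ell\le j\le t$. We also have
$$E_jX_{j+1}=z+\Xi+MUX_j-HX_{j+1}. \tag{17}$$
Thus $|E_jX_{j+1}-Y|\le CR/\ell$ for $t-\ell\le j<t$.

Fix a block and write $s=|X_k|$. By (14), with $\chi=CR/\ell$ and $C\ge1$, the following hold on this window:
$$|s_{jk}-s|\le\chi,\qquad\Big|q_k(s_{jk})\frac{s_{j+1,k}}{\epsilon+s_{jk}}-|Y_k|\Big|\le\chi.$$
The product of the $\ell$ ratios $(\epsilon+s_{j+1,k})/(\epsilon+s_{jk})$ is at most $1+2\chi/\epsilon\le3e^R$. One ratio is therefore at most $1+CR/\ell$, and so
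$$|Y_k|\le q_k(s)+C\chi.$$
If $s\ge2\chi$, the product of the ratios $s_{j+1,k}/s_{jk}$ is at least $1/3$. One of them is then at least $1-C/\ell$. Since $\epsilon/s_{jk}\le\epsilon/\chi\le\chi$, we also obtain
$$|Y_k|\ge q_k(s)-C\chi.$$

If $s\ge2\chi$, set $X_k'=X_k$ and $Y_k'=q_k(s)X_k/s$. Otherwise set $X_k'=0$, and let $Y_k'$ be the projection of $Y_k$ onto the ball of radius $\omega_k$. The pair $(X',Y')$ is matched. As $Y_k$ is a nonnegative multiple of $X_k$, the preceding bounds give
$$|X'-X|+|Y'-Y|\le C\sqrt r\,\chi.$$
Lemma 1 now proves (16).

*Step 3: two window lengths.* Take $\ell=R^{16}$. By (16) and the Lipschitz bound,
$$\Phi_t\le\max\{R^{-12},\ \Phi_{t-2\ell}-R^{-48}\}.$$
Iterating over $CR^{50}$ windows shows that $\Phi_t\le R^{-12}$ for all $t\ge R^{67}$. For $t\ge2R^{67}$, the hypothesis of (16) then holds with $\ell=R^4$. This gives the result. $\square$

### S4. The simulation error

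We use two standard inequalities.

First, let $\zeta$ consist of independent subvectors. Suppose these are either bounded in norm by $C$, or normal with covariance at most $CI$. For a fixed vector $m$ and matrix $L$, the variable $f=\|m+L\zeta\|$ satisfies
$$\mathrm P\{|f-(\mathrm Ef^2)^{1/2}|>C'\|L\|w\}\le4e^{-w^2},\qquad w\ge1. \tag{18}$$
Concentration about a median follows from Gaussian concentration or from the convex concentration inequality of Talagrand (1995); see Meckes (2004) for vector coordinates. Integrating the tail shows that the median is within $C\|L\|$ of $(\mathrm Ef^2)^{1/2}$.

Second, let $W_i$ be independent centered symmetric $d\times d$ matrices with $\|W_i\|\le\beta$ and $\|\sum_i\mathrm EW_i^2\|\le\sigma^2$. Then
$$\mathrm P\Big(\Big\|\sum_iW_i\Big\|\ge w\Big)\le2d\exp\{-w^2/(2\sigma^2+2\beta w/3)\}$$
(Tropp, 2012). Under (A.2) and (A.3), independent bounded centered symmetric matrices $\Lambda_i$ therefore satisfy
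$$\Big\|n^{-1}\sum_iD_i^\top\Lambda_iD_i\Big\|\le CR\sqrt{d/n}\le CR^2n^{-1/4} \tag{19}$$
with probability at least $1-2de^{-R^2}$.

Put $\Delta_0=R^3n^{-c_1/2}$.

**Lemma 3.** *Under (A.1)–(A.5), there are i.i.d. centered $\xi_t$ with covariance $\tau M$ such that the following holds with probability at least $1-e^{-2R}$. For $1\le t\le e^R$, the algorithm's weights are admissible and $\|\xi_t\|\le CR$. The trajectory $X_t$ generated by these weights satisfies*
$$\|x_t-X_t[t]\|+\|E_{t-1}(x_t-X_t[t])\|\le C\Delta_0.$$
*For two chains this holds for both, with the same $X_t$ and independent sequences $\xi,\xi'$.*

*Proof.* At each iteration, introduce $N$ independent reference draws per subject from the conditional law at $\theta^\circ$. Let $\xi_{t+1}$ be their centered Monte Carlo score divided by $\lambda$. It has the form $(n\lambda)^{-1}\sum_iD_i^\top\zeta_i$, with independent $\zeta_i$ that are bounded, or normal with covariance at most $I$. This linear map of $\zeta$ has norm at most $C(n\lambda^2)^{-1/2}$. By (18), $\|\xi_{t+1}\|\le CR$ except with probability $4e^{-R^2}$.

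In case (a), $S$ is affine and $\widehat H_t=H$. The centered conditional law of $u_i$ does not depend on $\theta$. We can therefore couple the draws so that $\widehat S_t/\lambda=z-Jx_t+\xi_{t+1}$ exactly.

Consider case (b), and suppose $\|x_t-x^\circ\|\le CR$. Then
$$\max_i\|D_i(\theta_t-\theta^\circ)\|\le\delta_n:=CR^2n^{-c_1}.$$
By (A.1), the conditional densities at $\theta_t$ and $\theta^\circ$ have ratio between $e^{-C\delta_n}$ and $e^{C\delta_n}$. Also, $\mathrm E_\theta(\mu_i\mid y_i)$ has bounded second derivatives with respect to $D_i\theta$. Taylor's formula and (A.2) give
$$\|S(\theta_t)/\lambda-(z-Jx_t)\|\le CR\delta_n,\qquad\|\nabla S(\theta_t)+J\|\le C\delta_n. \tag{20}$$

Couple each exact draw maximally with its reference draw. If the actual draws are approximate, couple their $N$-tuple maximally with the exact tuple. Do this independently across subjects and chains. The reference law does not depend on the past, so the $\xi_t$ remain i.i.d. We obtain
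$$\{\widehat S_t-S(\theta_t)\}/\lambda-\xi_{t+1}=(n\lambda)^{-1}\sum_iD_i^\top\zeta_i'.$$
Given the past, the $\zeta_i'$ are independent and bounded, with $\|\mathrm E\zeta_i'\|\le C/n$ and $\mathrm E\|\zeta_i'\|^2\le C\delta_n$. The right side therefore has second moment at most $CR^2\delta_n$.

By (18), its norm is at most $CR^2n^{-c_1/2}$. By (19) and the density comparison, $\|\widehat H_t-H\|\le C\delta_n$. These two bounds fail with conditional probability at most $Cde^{-R^2}$.

We now treat both cases together. While all chains lie within $CR$ of $x^\circ$, the weights are admissible. Thus $E_tx_t=E_t\Pi x_t$, and
$$\|(\widehat H_t+E_t)^{-1}E_t\|=\|I-(\widehat H_t+E_t)^{-1}\widehat H_t\|\le C.$$
Equation (5) gives $\|x_{t+1}-x_t\|\le CR$. It can therefore be written as
$$(H+E_t)x_{t+1}=z+Mx_t+\xi_{t+1}+\varrho_t,\qquad\|\varrho_t\|\le C\Delta_0. \tag{21}$$

The realization $X_t[t]$ obeys (21) without $\varrho_t$. It stays within $C_1R$ of $x^\circ$, where $C_1$ is the constant from S3. Apply the preceding estimates on the ball of radius $C_1R+1$. By (7) and induction, $\|x_t-X_t[t]\|\le C\Delta_0\le1$, so the chains never leave that ball.

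Subtracting the two recursions bounds $E_{t-1}(x_t-X_t[t])$. A union bound over $t$ finishes the proof. $\square$

The weights depend on the noise, so we need concentration uniformly over weight sequences. For a trajectory $X_t$, put $Y_t=z+\Xi+MUX_{t-1}-HX_t$.

**Lemma 4.** *With probability at least $1-e^{-2R}$, simultaneously for all admissible trajectories from $x_0$, all $1\le t\le e^R$, all $k$, and $W\in\{X_t,Y_t\}$,*
$$\big|\,\|W_k[t]\|-|W_k|\,\big|\le C\Delta_0.$$
*The same holds with the mean of $W$ removed. Both versions also hold for the noise sequences $(\xi\pm\xi')/2$, with $\tau/2$ in the norm.*

*Proof.* For a fixed weight sequence, the coefficients of $W$ satisfy $\|L_j\|\le C\rho^{(j-1)_+}$. Apply (18) to all subjects and times together, with $w=R^2$. The deviation is at most $CR^2n^{-c_1/2}$, except with probability $4e^{-R^4}$.

For a general sequence, round its last $\min(t,R)$ weight vectors to an admissible grid of mesh $1/n$. Replace any earlier vectors by one fixed admissible vector. On the event that all $\|\xi_j\|\le CR$, inequality (13) shows that $W$ and $W[t]$ change by at most $CR(n^{-1}+\rho^{R-1})$.

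For each $t$ there are at most $(Cn)^{rR}\le\exp(CR^3\log n)$ rounded sequences. Since $\log n=o(R)$, a union bound proves the claim. The variants have the same proof. $\square$

### S5. Proofs of Theorems 3–5

*Proof of Theorem 3.* By (17), $Y_t=E_{t-1}X_t$. Lemmas 3 and 4 therefore give (14), since $C\Delta_0\le R^{-66}$. Lemma 2 proves (i), already for $t\ge2R^{67}$.

Suppose $\partial_kF(v^*)\ge\delta$. Then $v_k^*=0$, and (9) gives $|Y_k^*|\le\omega_k(1-c\delta)$. For $t\ge2R^{67}$ we have $q_k(s_{tk})=\omega_k$. By (14), (17) and Lemma 2, we also have $e_{tk}s_{t+1,k}\le|Y_k^*|+CR^{-2}$. Thus
$$s_{t+1,k}\le(1-c\delta/2)(\epsilon+s_{tk}).$$
Iterating and using $\epsilon\ge e^{-R}$ proves the bound in (ii). The selection statement follows from (i) and $s_k^*\ge\omega_kv_k^*$.

For $t\ge2R^{67}$ we have $\|v_t-v^*\|_\infty\le CR^{-2}$. Lemma 3 and the realized form of (13) prove (iii).

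Finally, $\|\mathrm E\widetilde x_t-m^*\|\le CR\rho^t$. By (7), the centered average of $\widetilde x_t$ over $T$ consecutive times has second moment at most $C\tau d/T\le CR^2/T$. This proves the last assertion. $\square$

*Proof of Theorem 4.* Let $m_t$ be the mean coordinate of $X_t$. It follows the $\tau=0$ trajectory with the same weights. Fix a block, and put $\mu=\|m_{tk}\|$ and $\sigma^2=|X_{tk}-m_{tk}|^2/2\le CR^2$.

By Lemmas 3 and 4, the norms of $(x_{tk}+x_{tk}')/2$ and $(x_{tk}-x_{tk}')/2$ are within $C\Delta_0$ of $(\mu^2+\sigma^2)^{1/2}$ and $\sigma$, respectively. Polarization gives
$$|s_{tk}^2-\mu^2|\le C\Delta_0(\mu+R).$$
Treating $\mu\ge R$ and $\mu<R$ separately, we obtain
$$|s_{tk}-\mu|\le C(R\Delta_0)^{1/2}=CR^2n^{-c_1/4}\le R^{-66}.$$
The same argument applied to $E_{t-1}x_t$ and $E_{t-1}x_t'$ gives the second bound in (14), with $m_t$ in place of $X_t$. Lemma 2 now applies with $\tau=0$. The rest of the proof of Theorem 3 is unchanged.

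By (20), which is trivial in case (a), criterion (2) is strictly concave on the stated ball. Divide its negative by $\lambda^2$. The value at any boundary point then exceeds the value at the center by at least $\kappa C_0^2R^2/4-CC_0R^2$, which is positive for large $C_0$. The unique maximizer is therefore interior, and $(\widehat\theta/\lambda,S(\widehat\theta)/\lambda)$ is matched. Lemma 1 and (20) give
$$\|\widehat\theta/\lambda-m^0\|+\|S(\widehat\theta)/\lambda-(z-Jm^0)\|\le C\Delta_0. \tag{22}$$
This completes the proof. $\square$

*Proof of Theorem 5.* The score $g$ is centered, with covariance $\bar J/(n\lambda^2)$. It is a linear function of independent subject residuals, which are bounded or normal with covariance at most $I$. By (18) and (19), with probability tending to one,
$$\|g\|\le CR,\qquad\|J-\bar J\|+\|K-\bar K\|\le CR^2n^{-1/4}.$$
Thus Theorems 3 and 4 apply, with a slightly smaller $\kappa>\gamma$.

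Let $v$ equal $1/\gamma$ on $\mathcal A$ and zero elsewhere. Then $G_P(v)$ is $P_{\mathcal A\mathcal A}^{-1}$ padded with zeros. For $k\notin\mathcal A$,
$$\partial_k\log\det(I+P_\gamma V)=\operatorname{tr}(P_{k\cdot\mathcal A}-\gamma I).$$
Comparing (3) with (9) gives
$$|Y_k^v|^2=\|g_k-J_{k\mathcal A}J_{\mathcal A\mathcal A}^{-1}g_{\mathcal A}\|^2+\frac\tau2\operatorname{tr}(K_{k\cdot\mathcal A}-J_{k\cdot\mathcal A}).$$
Replacing $J,K$ by $\bar J,\bar K$ changes this by $O_p(R^4n^{-1/4})$, uniformly in $k$. The first term then has expectation $\operatorname{tr}\bar J_{k\cdot\mathcal A}/(n\lambda^2)$. By (18) and a union bound, it deviates from this by $O_p(R^2n^{-c_1/2})$, uniformly in $k$. Hence
$$\max_{k\notin\mathcal A}|Y_k^v|^2/\omega_k^2=\Theta_N+o_p(1).$$

In case (i), $v$ satisfies the optimality conditions outside $\mathcal A$ with a fixed margin. On $\mathcal A$ it satisfies them because $|X_k^v|\ge R^2-CR$. Thus $v^*=v$, and Theorem 3(ii) applies.

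In case (ii), $|Y_k^*|\le\omega_k$ for every $k$, so $|Y^v-Y^*|\ge c$. Put $W=X^*-X^v$. Then $(H-MU)W=Y^v-Y^*$, and so $|W|\ge c$. Both $Y^v$ and $Y^*$ vanish on $\mathcal A$. By (7),
$$\kappa|W|^2\le C|W|\,|X^*_{\mathcal A^c}|.$$
Therefore $\sum_{k\notin\mathcal A}(s_k^*)^2\ge c$, and some null block has $s_k^*\ge c/R$. By Theorem 3(i), it is selected throughout $\mathcal T$, as is every strong block.

For (iii), repeat these arguments with $\tau=0$ and use Theorem 4. Above the threshold, (22) shows that $\widehat\theta$ has a nonzero null block. Below it, (22) gives $\|\widehat\theta_k\|<\lambda_k$ and $\|S_k(\widehat\theta)\|<\lambda_k$ for every $k\notin\mathcal A$. Matching then forces $\widehat\theta_k=0$. The strong blocks of $\widehat\theta$ are nonzero in both cases. $\square$
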